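# Functional Central Limit Theorems under Polynomial Strong Mixing for Nonparametric Classes with Piecewise Brackets

Claude

*Autonomous unpublished manuscript*

## Summary

For strong mixing variables, existing bracketing central limit theorems that allow exponentially many brackets assume geometric mixing rates. This paper shows that polynomial rates suffice when the brackets are glued together, over nested partitions, from a polynomial stock of pieces.

Suppose that each $L^r$ bracket of size $\delta$ uses $O(\delta^{-\theta})$ pieces, with $r>2$ and $\theta<2$. Then the empirical process of a triangular array is stochastically equicontinuous if $\sum_d d^{2/(r-2)}\alpha(d)<\infty$, the usual condition for a single function. If only the logarithm of the number of such brackets is $O(\delta^{-\theta})$, a faster polynomial rate suffices.

For stationary sequences with a bounded marginal density, the rate $\alpha(d)=O(d^{-A})$ guarantees the functional central limit theorem for the convex subsets of a square if and only if $A>2$. For the subgraphs of a Hölder ball of order $s>D$ on $[0,1]^D$, it does so if and only if $A>s/(s-D)$. The main tool is a coupling that alters a small fraction of the blocks of a strong mixing sequence, after which moments of a prescribed order obey the bounds for independent blocks.

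*Key words:* Strong mixing; Bracketing; Coupling; Convex sets; Semiparametric estimation; Functional central limit theorem.

## 1 Introduction

The classes that motivated Dudley's (1978) bracketing central limit theorem, such as convex sets and sets with smooth boundaries, need exponentially many brackets. So do the classes that arise when an estimated function is substituted into an estimating equation. Ossiander (1987) extended the theorem to unbounded functions of independent variables. Doukhan, Massart & Rio (1995) carried her result over to absolutely regular sequences, with polynomial mixing rates allowed.

The theory for strong mixing has remained in two parts. Andrews & Pollard (1994), who asked how much of the independent theory survives dependence, allow polynomial mixing rates but only polynomially many brackets. Theorems for exponentially many brackets, from Massart (1987) to Dedecker, Kroll, Merlevède & Wendler (2026), assume geometric rates. We know of no earlier result showing that any polynomial strong mixing rate suffices for convex sets, or for median regression with a nonparametric component.

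This paper treats such classes at the polynomial rates known for absolute regularity. For convex sets and smooth subgraphs it also shows that those rates cannot be improved. The proof uses a feature that a count of brackets ignores: on a suitably small region a smooth function is almost a polynomial, and a convex boundary is almost a segment. Exponentially many brackets are therefore built from polynomially many pieces. A new coupling, a partial substitute for the lemma of Berbee (1979), controls all the pieces at once.

Section 2 states the results and Section 3 gives the chaining argument. Section 4 contains the applications and the counterexamples. Section 5 discusses related work and the limits of the method. The coupling is constructed in the Appendix.

## 2 Definitions and Statement of Results

Let $\{\xi_{ni}: i\le n,\ n\ge1\}$ be random elements of a measurable space $S$. For $d\ge1$ let $\alpha(d)$ be the supremum of $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|$ over all $n$ and $m$, all $B\in\sigma(\xi_{ni}:i\le m)$ and all $B'\in\sigma(\xi_{ni}:i\ge m+d)$. Fix $r$ with $2<r\le\infty$, and put

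$$
\nu_nf=n^{-1/2}\sum_{i\le n}\bigl(f(\xi_{ni})-\mathbb Ef(\xi_{ni})\bigr),\qquad \rho(f)=\sup_{n,i}\|f(\xi_{ni})\|_r .
$$

Throughout, $\mathcal F$ is a class of measurable real functions with $\rho(f)<\infty$. Write $A_r=r/(r-2)$, with $A_\infty=1$. The main mixing condition is

$$
\sum_{d\ge1}d^{A_r-1}\alpha(d)<\infty. \tag{2.1}
$$

For a stationary sequence, (2.1) gives the central limit theorem for each single function with $\rho(f)<\infty$ (Doukhan, Massart & Rio 1994). Since $\alpha$ is nonincreasing, it implies $\alpha(d)=O(d^{-A_r})$.

A *patch* is a nonempty measurable subset of $S$, called its *cell*, together with two measurable real functions $\ell\le u$ defined on the cell.

**Definition 2.1.** A *patchwork system* for $\mathcal F$, with constants $K\ge1$ and $\kappa\ge0$, consists of sets of patches $\mathcal D_0,\mathcal D_1,\dots$ with $|\mathcal D_k|\le K2^{\kappa k}$, and of subsets $\pi_k(f)\subset\mathcal D_k$ for each $f\in\mathcal F$, such that:

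(a) the cells of $\pi_k(f)$ partition $S$, and the partition for $k+1$ refines the partition for $k$;

(b) the functions $\ell_k^f,u_k^f$ obtained by gluing the patches of $\pi_k(f)$ satisfy $\ell_k^f\le f\le u_k^f$ and $\rho(u_k^f-\ell_k^f)\le K2^{-k}$.

The system has *cell exponent* $\theta$ if $|\pi_k(f)|\le K2^{\theta k}$ for all $f$ and $k$. It has *entropy exponent* $\theta$ if $\log|\{\pi_k(f):f\in\mathcal F\}|\le K2^{\theta k}$ for all $k$.

The partitions may depend on $f$. Cell exponent $\theta$ implies entropy exponent $\theta'$ for every $\theta'>\theta$. The requirement $\theta<2$ below thus corresponds to the power range in which Ossiander's entropy integral converges.

**Theorem 2.2.** *Suppose that (2.1) holds and that $\mathcal F$ has a patchwork system with cell exponent $\theta<2$. Then*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E^*\sup_{f,g\in\mathcal F,\ \rho(f-g)<\delta}|\nu_nf-\nu_ng|=0. \tag{2.2}
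$$

Here $\mathbb E^*$ is outer expectation. The mixing condition involves neither $\kappa$ nor $\theta$, and the functions may be unbounded. The next theorem drops the count of cells and asks for a faster polynomial rate.

**Theorem 2.3.** *Suppose that $\mathcal F$ has a patchwork system with entropy exponent $\theta<2$. There is a finite $A$, depending only on $r$, $\kappa$ and $\theta$, such that (2.2) holds if $\alpha(d)=O(d^{-A})$.*

We say that the *functional central limit theorem holds* if $\nu_n$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.

**Corollary 2.4.** *Under the conditions of either theorem, the functional central limit theorem holds if the finite-dimensional distributions of $\nu_n$ have normal limits. The limit has uniformly $\rho$-continuous paths. If $\xi_{ni}=\xi_i$ is a stationary sequence, the finite-dimensional convergence is automatic.*

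Indeed, (b) makes $\mathcal F$ totally bounded, so Theorems 1.5.4 and 1.5.7 of van der Vaart & Wellner (1996) apply. The last assertion follows from the central limit theorem quoted after (2.1), applied to linear combinations. The limiting covariance is then the sum of the covariances over all lags.

**Theorem 2.5.** *Let $\mathcal F$ consist of the indicators of either*

(i) *the closed convex subsets of $[0,1]^2$, in which case put $A^*=2$; or*

(ii) *the sets $\{(x,y)\in[0,1]^D\times[0,1]:y\le g(x)\}$, with $g$ in the unit Hölder ball of order $s>D$, in which case put $A^*=s/(s-D)$.*

*The functional central limit theorem holds for every stationary sequence with a bounded marginal density and $\alpha(d)=O(d^{-A})$ if and only if $A>A^*$.*

Classes with polynomial bracketing numbers are the degenerate case $\theta=0$, with $S$ as the only cell. If such a class is uniformly bounded, its bracketing numbers are polynomial for every finite $r$, so any rate $d^{-A}$ with $A>1$ will do. In particular, Corollary 2.4 contains the functional central limit theorem of Andrews & Pollard. Our concern is with $\theta>0$.

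## 3 Proof of Theorems 2.2 and 2.3

Assume (2.1), and write $\xi_i$ for $\xi_{ni}$. Constants $C$ may change from line to line but never depend on $n$.

We first record a variance bound. Let $Q_X$ be the nonincreasing quantile function of $|X|$. For variables with mixing coefficient $\alpha$, Rio (1993) proved that $|\operatorname{Cov}(X,Y)|\le2\int_0^{2\alpha}Q_XQ_Y$. Hence, for any set $I$ of indices,

$$
\operatorname{Var}\sum_{i\in I}h(\xi_i)\le\sum_{i\in I}\int_0^1W(u)\,Q_{h(\xi_i)}(u)^2\,du,\qquad W(u)=1+4\,|\{d:2\alpha(d)>u\}| .
$$

Condition (2.1) puts $W$ in $L^{A_r}(0,1)$. Let $\omega(t)$ be the $L^{A_r}$ norm of $W1_{(0,t)}$, which is bounded and tends to zero with $t$. By Hölder's inequality,

$$
\operatorname{Var}\sum_{i\in I}h(\xi_i)\le|I|\,\omega(t)\,\rho(h)^2\quad\text{if }\ \mathbb P\{h(\xi_i)\ne0\}\le t\text{ for all }i. \tag{3.1}
$$

The chaining uses the following maximal inequalities, which are proved in the Appendix.

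**Lemma 3.1.** *Assume (2.1). Let $\mathcal G$ be a set of at most $N$ measurable functions bounded in absolute value by $a$. Let each $h$ in a class $\mathcal H$ be a sum of members of $\mathcal G$ with disjoint supports, and satisfy $\rho(h)\le\sigma$. Let $M\ge1$, and let $q\le n$ be a positive integer.*

(i) *If each $h$ has at most $M$ summands, then for every even integer $p\ge2$,*

$$
\mathbb E\max_{\mathcal H}|\nu_nh|\le CN^{1/p}\Bigl(\sigma\sqrt M+\frac{aqM}{\sqrt n}\Bigr)+Ca\sqrt n\,q^{-A_r}.
$$

(ii) *If instead $\log|\mathcal H|\le M$, then*

$$
\mathbb E\max_{\mathcal H}|\nu_nh|\le C\Bigl(\sigma\sqrt M+\frac{aqM}{\sqrt n}\Bigr)+CN^2a\sqrt n\,\alpha(q).
$$

*The constants depend only on $r$, the mixing coefficients and, in (i), $p$.*

The main step is to find $\beta<1$ such that, for all large $m$,

$$
\limsup_n\ \mathbb E^*\sup_{f\in\mathcal F}|\nu_n(f-\ell_m^f)|\le C2^{-(1-\beta)m}, \tag{3.2}
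$$

with $C$ independent of $m$. We use Ossiander's adaptive truncation, in which each link depends on all the coarser brackets. To keep the stock of pieces polynomial, the chain visits only a geometric sequence of levels.

*Choice of levels.* We may assume $\theta>0$. Fix $\eta>0$ so small that

$$
\beta:=(1+\eta)^2(\theta/2+\eta)<1 .
$$

Take an integer $m\ge1+\log_2K$, and define

$$
k_0=m,\qquad k_{j+1}=\lceil(1+\eta)k_j\rceil,\qquad\delta_j=K2^{-k_j},\qquad M_j=2^{\theta k_j}.
$$

Let $J$ be the first $j$ with $2^{k_j}\ge n^{(1+\eta)/2}$. For large $n$ we have $J\ge1$ and

$$
2^{k_J}\le2n^{(1+\eta)^2/2},\qquad M_J\le4n^\beta\le n,\qquad\sqrt n\,\delta_J\le Kn^{-\eta/2}. \tag{3.3}
$$

For $f\in\mathcal F$ put $f_j=\max_{i\le j}\ell^f_{k_i}$ and $b_j=\min_{i\le j}u^f_{k_i}-f_j$. The $f_j$ increase, the $b_j$ decrease, $0\le f-f_j\le b_j$, and $\rho(b_j)\le\delta_j$.

*A bound for one level.* Put $\gamma=\frac12-\frac1{1+A_r}$. This equals $1/(2r-2)$, and is zero if $r=\infty$. Let $j\le J$, and let $h^f=\phi(f_0,b_0,\dots,f_j,b_j)$ for a Borel function $\phi$ that does not depend on $f$. We claim that if $|h^f|\le a$ and $\rho(h^f)\le\sigma$ for all $f$, then

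$$
\mathbb E\max_f|\nu_nh^f|\le C\,2^{\eta k_j}M_j^{1/2}\bigl(\sigma+a(M_j/n)^\gamma\bigr). \tag{3.4}
$$

Split $h^f$ over the cells of $\pi_{k_j}(f)$. Because the partitions are nested, each piece is determined by one patch from each of $\mathcal D_{k_0},\dots,\mathcal D_{k_j}$. The number of possible pieces is therefore at most

$$
\prod_{i\le j}2^{(\kappa+1)k_i}\le N:=2^{\kappa'k_j},\qquad\kappa'=(\kappa+1)(1+\eta)/\eta .
$$

Choose $q=\lceil(n/M_j)^{1/(1+A_r)}\rceil$. Then both $qM_j/\sqrt n$ and $\sqrt n\,q^{-A_r}$ are at most $2M_j^{1/2}(M_j/n)^\gamma$.

Under the conditions of Theorem 2.2, each $h^f$ has at most $KM_j$ pieces. Lemma 3.1(i), with $p\ge\kappa'/\eta$, gives (3.4).

Under the conditions of Theorem 2.3, the logarithm of the number of functions $h^f$ is at most $K\sum_{i\le j}M_i\le CM_j$. By (3.3),

$$
N^2\le Cn^{\kappa'(1+\eta)^2},\qquad q\ge(n^{1-\beta}/4)^{1/(1+A_r)}.
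$$

Take $A=A_r+\kappa'(1+\eta)^2(1+A_r)/(1-\beta)$. Then (2.1) holds and $N^2\alpha(q)\le Cq^{-A_r}$, so Lemma 3.1(ii) gives (3.4). From here on the two proofs coincide.

*Proof of inequality (3.2).* For $j<J$ put $a_j=\delta_j(n/M_{j+1})^\gamma$. Let $\tau(x)$ be the first $j<J$ with $b_j(x)>a_j$, and let $\tau(x)=J$ if there is none. Then

$$
f-f_0=\sum_{j=1}^J(f_j-f_{j-1})1\{\tau\ge j\}+\sum_{j=0}^J(f-f_j)1\{\tau=j\}.
$$

The $j$th term of the second sum lies between $0$ and $w_j=b_j1\{\tau=j\}$. Its contribution to $|\nu_n(f-f_0)|$ is at most

$$
|\nu_nw_j|+2\sqrt n\,\max_i\mathbb Ew_j(\xi_i).
$$

For $1\le j\le J$, both $w_j$ and $(f_j-f_{j-1})1\{\tau\ge j\}$ lie between $0$ and $\min(b_{j-1},a_{j-1})$. Apply (3.4) with $\sigma=\delta_{j-1}$ and $a=a_{j-1}$. The expected maximum over either family is at most

$$
C\,2^{\eta k_j}M_j^{1/2}\delta_{j-1}\le C2^{-(1-\beta)k_{j-1}}. \tag{3.5}
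$$

For $j<J$ and $r<\infty$,

$$
\sqrt n\,\mathbb Ew_j(\xi_i)\le\sqrt n\,\delta_j^ra_j^{1-r}=\delta_jM_{j+1}^{1/2}\le C2^{-(1-\beta)k_j}. \tag{3.6}
$$

For $j<J$ and $r=\infty$, the variables $w_j(\xi_i)$ vanish almost surely. For $j=J$, (3.3) gives $\sqrt n\,\mathbb Ew_J(\xi_i)\le Kn^{-\eta/2}$.

There remains $\nu_nw_0$ when $r<\infty$. Here $a_0\to\infty$, so $\mathbb P\{w_0(\xi_i)\ne0\}\le(\delta_0/a_0)^r\to0$. By (3.1), $\nu_nw_0\to0$ in $L^2$. The number of functions $w_0$ is bounded independently of $n$, so their maximum is also negligible. Summing (3.5) and (3.6) over $j$ proves (3.2).

*Passage to nearby pairs.* As in Andrews & Pollard (1994), we finish with a device of Ledoux & Talagrand (1991, Section 11.1). Partition $\mathcal F$ into finitely many classes, say $R_m$ of them, according to the value of $\pi_m(f)$. For each ordered pair of classes that has representatives at distance less than $\delta$, fix such representatives $f',g'$. Whenever $\rho(f-g)<\delta$,

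$$
|\nu_n(f-g)|\le4\sup_{h\in\mathcal F}|\nu_n(h-\ell_m^h)|+\max|\nu_n(f'-g')| .
$$

By (3.1) the last term has expectation at most $CR_m^2\delta$. Let $n\to\infty$, then $\delta\to0$, then $m\to\infty$. This proves (2.2). ∎

## 4 Applications and Sharpness

### Estimating equations that contain a function

Let $\xi_{ni}=(X_{ni},Y_{ni})$, with $X_{ni}$ in $[0,1]^D$ and $Y_{ni}$ in any measurable space. Let $\mathcal C^s$ be the Hölder ball of order $s>0$ and radius $R$ of maps $g:[0,1]^D\to\mathbb R^e$. That is, with $s_0$ the largest integer below $s$, the derivatives of order at most $s_0$ are bounded by $R$, and those of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $R$. We use the maximum norm on $\mathbb R^e$.

For a measurable function $\psi$ put

$$
f_g(x,y)=\psi(x,y,g(x)),
$$

and assume $\rho(f_g)<\infty$. Euclidean parameters can be treated as constant components of $g$.

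We need only continuity in mean. Suppose that, for each closed cube $Q$ of side $\epsilon\le1$ meeting $[-R,R]^e$, there are measurable real functions with $\ell_Q\le\psi(\cdot,\cdot,t)\le u_Q$ for all $t\in Q$ and

$$
\mathbb E\bigl[(u_Q-\ell_Q)^r(\xi_{ni})\mid X_{ni}\bigr]^{1/r}\le B_{ni}\,\epsilon^\lambda,\qquad\sup_{n,i}\|B_{ni}\|_r<\infty. \tag{4.1}
$$

Here $\lambda>0$ and the variables $B_{ni}$ do not depend on $Q$. For $r=\infty$, read (4.1) as $u_Q-\ell_Q\le B\epsilon^\lambda$ for a constant $B$. This is a conditional form of the assumption that Andrews & Pollard use for a Euclidean parameter.

**Proposition 4.1.** *Assume (4.1).*

(i) *If $s\lambda>D/2$ and (2.1) holds, then $\{f_g:g\in\mathcal C^s\}$ satisfies (2.2).*

(ii) *Let $s>0$ be arbitrary, and let $\mathcal C\subset\mathcal C^s$ have uniform $\epsilon$-nets of size $\exp(O(\epsilon^{-v}))$, with $v<2\lambda$. There is a finite $A=A(r,s,D,e,\lambda,v)$ such that $\{f_g:g\in\mathcal C\}$ satisfies (2.2) if $\alpha(d)=O(d^{-A})$.*

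*Proof.* At level $k$ put $\epsilon=2^{-k/\lambda}$. Partition $[0,1]^D$ into equal dyadic cubes, whose side is the largest power of two not exceeding $c\epsilon^{1/s}$, for a small constant $c$. These partitions are nested. On each cube, $g$ is within $\epsilon/8$ of a Taylor polynomial whose coefficients have been rounded to a grid of mesh proportional to $\epsilon$. The number of possible cubes and polynomials is at most a fixed power of $2/\epsilon$, up to a constant factor.

Given such a polynomial, let $Q(x)$ be the cube of side $\epsilon$ centred at the point of $(\epsilon/2)\mathbb Z^e$ nearest to the polynomial's value at $x$. Then $g(x)\in Q(x)$. Use as a patch the functions $\ell_{Q(x)}(x,y)$ and $u_{Q(x)}(x,y)$, on the set where $x$ lies in the dyadic cube.

Since $Q(x)$ takes finitely many values, conditioning on $X_{ni}$ shows that the glued bracket has size $O(\epsilon^\lambda)=O(2^{-k})$. It has $O(\epsilon^{-D/s})$ cells. The cell exponent is $D/(s\lambda)$, and Theorem 2.2 gives (i).

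For (ii), assign to $g$ the polynomials of a net point in $\mathcal C$ within $\epsilon/8$ of it. We still have $g(x)\in Q(x)$. The entropy exponent is $v/\lambda$, and Theorem 2.3 applies. ∎

If $\|g-g_0\|_\infty\le\epsilon/4$, the same use of cubes gives $\rho(f_g-f_{g_0})\le C\epsilon^\lambda$. Suppose that $g_0$ belongs to the class, and that an estimator $\hat g_n$ is uniformly consistent for $g_0$ and lies in the class with probability tending to one. Under the conditions of Proposition 4.1 it follows that

$$
\nu_nf_{\hat g_n}=\nu_nf_{g_0}+o_p(1). \tag{4.2}
$$

This is the empirical process step in the semiparametric limit theorems of Andrews (1994) and Chen, Linton & Van Keilegom (2003).

For example, a partially linear median regression of $Y$ on a bounded real regressor $Z$ and on $X$ leads to the functions

$$
\bigl(z-h(x)\bigr)\Bigl(1\{y\le\vartheta z+g(x)\}-\tfrac12\Bigr),
$$

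with $\vartheta$ bounded and $g,h$ in a Hölder ball of order $s>D$. If the conditional densities of $Y$ given $(X,Z)$ are uniformly bounded, then (4.1) holds with $\lambda=1/r$ for every finite $r$. Taking $r$ just below $2s/D$ gives (4.2) whenever $\alpha(d)=O(d^{-A})$ with $A>s/(s-D)$.

Part (ii) covers models in which $D$ is large but the entropy is small. An example is $1\{y\le g_1(x_1)+\dots+g_D(x_D)\}$, with bounded conditional densities and each $g_j$ in a Hölder ball of order $s>1$. Here $v=1/s$, and one takes $2<r<2s$.

### Proof of Theorem 2.5: sufficiency

*Subgraphs.* Take $\psi(x,y,t)=1\{y\le t\}$. If the joint density is bounded by $B$ and $p_X$ is the density of $X$, then (4.1) holds with $\lambda=1/r$ and $B_{ni}^r=B/p_X(X_i)$. Given $A>s/(s-D)$, choose $2<r<2s/D$ with $A_r<A$. The proof of Proposition 4.1(i) supplies a system with cell exponent $Dr/s<2$, so Corollary 2.4 applies.

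*Convex sets.* Given $A>2$, choose $2<r<4$ with $A_r<A$. At level $k$ let $\epsilon$ be the largest power of two not exceeding $2^{-kr}$. Let $\mathcal L_k$ be the set of lines through two points of $\epsilon\mathbb Z^2\cap[-3,4]^2$. These sets increase with $k$, and their size is polynomial in $2^k$.

A nonempty closed convex $F\subset[0,1]^2$ is within Hausdorff distance $\epsilon$ of a convex polygon in the square with $O(\epsilon^{-1/2})$ vertices (see Dudley 1974). Rounding the vertices to the grid and taking the convex hull gives a polygon $P$, possibly degenerate, within $2\epsilon$ of $F$. With $\Delta=[-3\epsilon,3\epsilon]^2$, put

$$
P^+=P+\Delta,\qquad P^-=\{z:z+\Delta\subset P\},
$$

and replace $P^-$ by the empty set if it has no interior.

Clearly $F\subset P^+$. If $z\notin F$, separation shows that some point of $z+\Delta$ is at least $3\epsilon$ from $F$, so $P^-\subset F$. The set $P^+\setminus P^-$ lies within $O(\epsilon)$ of the boundary of $P$ and has area $O(\epsilon)$. The two indicators therefore form a bracket of size $O(2^{-k})$. Each of $P^\pm$ has $O(\epsilon^{-1/2})$ edges, all on lines of $\mathcal L_k$.

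Cut the square along the vertical lines through the vertices of the polygons $P^\pm$ of levels $0,\dots,k$. Take as cells the cuts and the strips between them. The partitions are nested and have $O(2^{kr/2})$ cells. Within a cell, each polygon of level $k$ is either absent or is the region between two lines of $\mathcal L_k$. A patch is thus specified by a bounded number of lines of $\mathcal L_k$. We have a patchwork system with cell exponent $r/2<2$, and Corollary 2.4 applies.

### Proof of Theorem 2.5: necessity

It is enough to give a counterexample with $\alpha(d)=O(d^{-A^*})$. Put $v=1-1/A^*$, which is $1/2$ in case (i) and $D/s$ in case (ii).

For $j\ge1$ we choose disjoint sets $E_j$ of volume $p_j$, each divided into $m_j$ parts $E_{jl}$ of equal volume, with the following properties.

* The $m_j$ grow geometrically, $p_j\asymp m_j^{-1/v}$, and $\sum_jp_j\le1/2$.
* Some set disjoint from $E_j$ remains in the class when any selection of the $E_{jl}$ is added to it. Call the resulting finite subclass $\mathcal F_j$.

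In case (i), take the caps between a circle and an inscribed regular polygon with $m_j=2^{j+j_0}$ sides. They lie in an annulus of width $O(m_j^{-2})$. For large $j_0$, concentric circles with radii in $[1/4,1/2]$ can be chosen so that the annuli are disjoint.

In case (ii), put $h_j=2^{-j-j_0}$. On each of the $m_j=h_j^{-D}$ dyadic cubes of side $h_j$, place a rescaled copy of a fixed smooth bump, of height $ch_j^s$, above a constant level $y_j\in[0,1/2]$. The $E_{jl}$ are the regions between that level and the bumps. For small $c$ every selection of bumps gives a function in the unit ball. For large $j_0$ the levels can be chosen to make the $E_j$ disjoint.

Put $L_j=p_j^{-1/A^*}$, so that $m_jL_jp_j\asymp1$. Let $\mu_j$ be Lebesgue measure on $E_j$ together with mass $1-p_j$ at an extra state, called *off*. Let $\zeta^1,\zeta^2,\dots$ be independent stationary Markov chains. At each step $\zeta^j$ is redrawn from $\mu_j$ with probability $1/L_j$, and otherwise stays where it is.

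Set $\xi_i=\zeta_i^j$ for the smallest $j$ whose chain is not off. If all are off, draw $\xi_i$ independently and uniformly from the part of the cube outside $\bigcup_jE_j$. This sequence is stationary, and its marginal density is at most $2$.

For $[0,1]$-valued functions $\phi,\phi'$,

$$
|\operatorname{Cov}(\phi(\zeta_0^j),\phi'(\zeta_d^j))|=(1-1/L_j)^d\,|\operatorname{Cov}_{\mu_j}(\phi,\phi')|\le p_je^{-d/L_j}.
$$

By the Markov property this bounds the mixing coefficient of $\zeta^j$. Strong mixing coefficients are subadditive over independent sequences (Bradley 2005, Theorem 5.1). Since $L_j$ is of geometric order,

$$
\alpha(d)\le\sum_jL_j^{-A^*}e^{-d/L_j}=O(d^{-A^*}).
$$

Put $t_j=p_j/m_j$ and $c_j=\prod_{j'<j}(1-p_{j'})\ge1/2$. The events that a given chain is off at two times are positively correlated. Hence, for $d\ge0$,

$$
\operatorname{Cov}\bigl(1_{E_{jl}}(\xi_0),1_{E_{jl}}(\xi_d)\bigr)\ge c_j^2\,t_j(1-t_j)(1-1/L_j)^d .
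$$

The mixing coefficients are summable, so the variables $\nu_n1_{E_{jl}}$, for fixed $j$, converge jointly to centred normal variables $G_{jl}$. Their variances satisfy $\sigma_{jl}^2\ge t_jL_j/8$.

The oscillation of $\nu_n$ over $\mathcal F_j$ converges in distribution to $O_j=\sum_l|G_{jl}|$. We have

$$
\mathbb EO_j=\sqrt{2/\pi}\sum_l\sigma_{jl},\qquad\|O_j\|_2\le\sum_l\sigma_{jl},\qquad\sum_l\sigma_{jl}\ge(m_jL_jp_j/8)^{1/2}.
$$

The last quantity is bounded away from zero. By the Paley–Zygmund inequality, $O_j$ does not tend to zero in probability.

On the other hand, (3.1) with $r=\infty$ shows that $\mathcal F_j$ has diameter at most $\omega(p_j)^{1/2}\to0$ in the standard deviation semimetric of the limit. A tight Gaussian process has uniformly continuous paths for that semimetric (van der Vaart & Wellner 1996, Example 1.5.10). No tight limit can therefore exist. ∎

## 5 Overview and Extensions

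Earlier work under strong mixing has followed three main routes.

The first bounds moments of the increments. It is the route of Andrews & Pollard (1994), Ben Hariz (2005), Mohr (2020), and the algebraic mixing theorem of Scholze & Steland (2024). Higher moments call for faster mixing, and a fixed moment controls only polynomially many brackets.

The second exploits special structure. Andrews (1991) and Rio (2017, Chapter 8) treat balls of smooth functions by series expansions, and Rio (2017, Chapter 7) treats distribution functions. These results allow slow mixing. A series expansion, however, does not survive substitution of the function into a discontinuous criterion.

The third obtains exponential bounds from geometric mixing, as in Massart (1987) and Ben Hariz (2005). The strongest result of this kind known to us is that of Dedecker, Kroll, Merlevède & Wendler (2026), which comes within logarithmic factors of Ossiander's condition for stationary sequences. It needs no patchwork structure, so it is not contained in ours. For the classes of Section 4, our theorems replace its geometric rate by a polynomial one.

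Under absolute regularity, Berbee's lemma replaces blocks by independent copies. Under strong mixing, the cost of such a replacement depends on the range of the block (Bradley 1983). Theorem A.2 below asks only for the moments of independent blocks, and its cost does not depend on the range. Two of its features matter here. The order of the moment affects only constants. Also, the same alteration serves all the pieces, so the last term of Lemma 3.1(i) carries no factor $M$.

Several ingredients are borrowed. Grothendieck's inequality was used for strong mixing covariances by Dehling & Philipp (1982). Interpolation of dependence coefficients appears in Bradley & Bryc (1985), and dyadic moment recursions under maximal correlation in Shao (1995) and the work cited there. Blocks in a Cantor pattern come from Merlevède, Peligrad & Rio (2009). Piecewise polynomial approximation as a source of entropy bounds goes back to Birman & Solomjak (1967). The counterexample combines the familiar caps and bumps of entropy lower bounds with long holding times, like those of Doukhan, Massart & Rio (1994). For independent observations, the theorem for convex sets is due to Bolthausen (1978) and Dudley (1978).

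The results have three limits. They need $\theta<2$, and do not reach the borderline cases of an entropy integral. They make no assertion about a class with exponentially many brackets that is known only through its bracketing numbers. Finally, the exponent in Theorem 2.3 is crude. We do not know whether it must depend on $\kappa$, or whether (2.1) already suffices there.

## Appendix: Proof of Lemma 3.1

The *maximal correlation* of a pair $(U,V)$ is the supremum of $|\mathbb Eu(U)v(V)|$ over centred functions $u(U)$, $v(V)$ of variance at most one. Total variation distance is the largest difference between the probabilities of an event. We use three published facts.

* *Grothendieck's theorem* (see Pisier 2012). Let $\Phi$ be a real bilinear form on the functions on two finite sets, with $|\Phi(u,v)|\le\|u\|_\infty\|v\|_\infty$. Then there are probability measures $\mu_1,\mu_2$ with $|\Phi(u,v)|\le2\|u\|_{L^2(\mu_1)}\|v\|_{L^2(\mu_2)}$.
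* *Tensorization* (Witsenhausen 1975). For independent pairs $(U_i,V_i)$, the maximal correlation between $(U_i)_i$ and $(V_i)_i$ is the largest of the maximal correlations of the pairs.
* *Rosenthal's inequality* (Rosenthal 1970), in bounded form. For $p\ge2$, a sum of independent centred variables, each bounded by $b$, with total variance $s^2$, has $L^p$ norm at most $C_p(s+b)$.

**Lemma A.1.** *Let $P$ be a law on a product of two finite sets, under which the coordinates have strong mixing coefficient at most $\alpha$. Let $0<\epsilon\le1$. There is a law $P'$ with the same marginals and maximal correlation at most $\epsilon$, whose total variation distance from $P$ is at most $160\alpha/\epsilon^2$.*

*Proof.* Assume $\alpha>0$ and put $c=128\alpha/\epsilon^2$. If $c\ge1$, take the product of the marginals $P_1,P_2$. Suppose that $c<1$.

We have $|\operatorname{Cov}(u,v)|\le4\alpha\|u\|_\infty\|v\|_\infty$. By Grothendieck's theorem there are probability measures $\mu_1,\mu_2$ with

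$$
|\operatorname{Cov}(u,v)|\le8\alpha\|u\|_{L^2(\mu_1)}\|v\|_{L^2(\mu_2)}.
$$

Put $t=\epsilon/(16\alpha)$, $G_i=\{x:\mu_i\{x\}\le tP_i\{x\}\}$ and $G=G_1\times G_2$. Then $P_i(G_i^c)\le1/t$, so

$$
b:=P(G^c)\le2/t=c\epsilon/4 .
$$

The measure $R=cP+(1-c)P|_{G^c}$ has a mass $w$ between $c$ and $5c/4$, and $P=(1-c)P|_G+R$. With $R_1,R_2$ the marginals of $R$, define

$$
P'=(1-c)P|_G+w^{-1}R_1\otimes R_2 .
$$

This law has the marginals of $P$, and its distance from $P$ is at most $w\le160\alpha/\epsilon^2$.

Let $u,v$ be centred with variance at most one. By Cauchy–Schwarz, each of

$$
\int u\,dR_1,\qquad\int v\,dR_2,\qquad\int_{G_1}u\,dP_1,\qquad\int_{G_2}v\,dP_2
$$

is at most $\sqrt b$ in absolute value. Also $|\operatorname{Cov}(u1_{G_1},v1_{G_2})|\le8\alpha t=\epsilon/2$. Therefore

$$
\Bigl|\int uv\,dP'\Bigr|\le\epsilon/2+b+b/c\le\epsilon .\qquad∎
$$

**Theorem A.2 (Coupling).** *Let $Y_1,\dots,Y_{2^H}$ take finitely many values. Suppose that, for $1\le j\le H$, the two halves of each dyadic interval of $2^j$ indices have strong mixing coefficient at most $\alpha_j$. Let $p\ge2$ be even. On an enlarged probability space there are variables $Y_t'$, each distributed as $Y_t$, such that*

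$$
\mathbb P\{Y_t'\ne Y_t\}\le160\sum_{j=1}^Hj^{2p}\alpha_j
$$

*and, for all real functions $v_t$ with $\mathbb Ev_t(Y_t)=0$,*

$$
\mathbb E\Bigl(\sum_tv_t(Y_t')\Bigr)^p\le C_p\,\mathbb E\Bigl(\sum_tv_t(Y_t^*)\Bigr)^p .
$$

*Here the $Y_t^*$ are independent and distributed as the $Y_t$, and $C_p$ depends only on $p$.*

*Proof.* Attach to each dyadic interval an auxiliary uniform variable, independent of everything else. For each dyadic interval $I$ we construct a vector $Y^I$, indexed by $I$, as a function of $(Y_t)_{t\in I}$ and of the auxiliary variables of the dyadic intervals contained in $I$. For a singleton put $Y^{\{t\}}=Y_t$.

Let $I$ have length $2^j$ and halves $I_1,I_2$. The mixing coefficient between $Y^{I_1}$ and $Y^{I_2}$ is still at most $\alpha_j$. Indeed, integrating out the auxiliary variables turns indicators into $[0,1]$-valued functions of the two original halves, and these are mixtures of indicators.

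Apply Lemma A.1 with $\epsilon=j^{-p}$ to the law of $(Y^{I_1},Y^{I_2})$, and call the resulting law $P_I$. Use the auxiliary variable of $I$ to obtain $Y^I$, with law $P_I$, by a maximal coupling. Then $Y^I$ differs from $(Y^{I_1},Y^{I_2})$ with probability at most $160j^{2p}\alpha_j$. The marginals of $P_I$ on the two halves are $P_{I_1}$ and $P_{I_2}$.

Take for $Y'$ the vector of the whole interval. The assertions about marginal laws and about $\mathbb P\{Y_t'\ne Y_t\}$ follow.

For the moments, let $e_j$ be the $p$th moment of $\sum_tv_t$ under the product law $\bigotimes_{|I|=2^j}P_I$. We must compare $e_H$ with $e_0$. Under the $j$th law, let $U$ be the sum over all left halves and $V$ the sum over all right halves. By tensorization their maximal correlation is at most $j^{-p}$. If $V^*$ is a copy of $V$ independent of $U$, then $\mathbb E(U+V^*)^p=e_{j-1}$. By Jensen's inequality, $\|U\|_p^p$ and $\|V\|_p^p$ are at most $e_{j-1}$.

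The operator $\phi(V)\mapsto\mathbb E[\phi(V)\mid U]-\mathbb E\phi(V)$ has norm at most $2$ on $L^1$ and on $L^\infty$, and at most $j^{-p}$ on $L^2$. By the Riesz–Thorin theorem, its norm on $L^s$ is at most $2j^{-2}$ for $p/(p-1)\le s\le p$. Thus

$$
|\operatorname{Cov}(U^i,V^{p-i})|\le2j^{-2}\|U\|_p^i\|V\|_p^{p-i}\le2j^{-2}e_{j-1}\qquad(0<i<p).
$$

The binomial expansion gives $e_j\le(1+2^{p+1}j^{-2})\,e_{j-1}$. The product of these factors over all $j$ is finite. ∎

**Proof of Lemma 3.1(i).** Round each member of $\mathcal G$ towards zero on a fine grid. This preserves the hypotheses and changes each $h$ by an arbitrarily small uniform amount. We may therefore assume that the members of $\mathcal G$ take finitely many values.

Put $d_j=\lceil q(3/2)^j\rceil$. Define $T_0=\{1,\dots,q\}$ and

$$
T_j=T_{j-1}\cup\bigl(T_{j-1}+\max T_{j-1}+d_j\bigr).
$$

The set $T_j$ consists of $2^j$ blocks of length $q$, and

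$$
\max T_j\le2^j\Bigl(q+\sum_{i\ge1}2^{-i}d_i\Bigr)\le7q2^j .
$$

Choose $H$ with $n\le q2^H<2n$. Every integer belongs to exactly $q2^H$ translates of $T_H$, and fewer than $15n$ translates meet $\{1,\dots,n\}$. A sum over $\{1,\dots,n\}$ is therefore a combination of its subsums over these translates, with positive weights totalling at most $15$. It suffices to bound the expected maximum for one translate.

Intersect the blocks of that translate with $\{1,\dots,n\}$. Let $Y_t$ list the values $g(\xi_i)$ for $g\in\mathcal G$ and $i$ in the $t$th block. For $h$ in the span of $\mathcal G$, let $V_t(h)$ be the centred sum of $h(\xi_i)$ over that block. It is a function of $Y_t$, and is linear in $h$. Put $\Sigma(h)=\sum_tV_t(h)$.

Theorem A.2 applies with $\alpha_j=\alpha(d_j)\le Cq^{-A_r}(2/3)^j$, and gives $\mathbb P\{Y_t'\ne Y_t\}\le Cq^{-A_r}$. Let $\Sigma'(h)$ be the sum computed from the $Y_t'$. For $h\in\mathcal H$ the block sums are bounded by $2aq$, both before and after the alteration. Hence

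$$
\mathbb E\max_{\mathcal H}|\Sigma(h)-\Sigma'(h)|\le4aq\,2^H\,Cq^{-A_r}\le Canq^{-A_r}. \tag{A.1}
$$

For $g\in\mathcal G$ put $s_g^2=\sum_t\operatorname{Var}V_t(g)$. Theorem A.2 and Rosenthal's inequality give $\|\Sigma'(g)\|_p\le C(s_g+aq)$. Bounding a maximum of $p$th powers by their sum, we find that

$$
Z=\max_{g\in\mathcal G}\frac{|\Sigma'(g)|}{s_g+aq}\qquad\text{satisfies}\qquad\mathbb EZ\le CN^{1/p}.
$$

Let $h=\sum_lg_l$ belong to $\mathcal H$. The supports are disjoint, so $|\sum_l\pm g_l|=|h|$ for every choice of signs. Apply (3.1) to $\sum_l\pm g_l$ in each block, and average over the signs. This gives $\sum_ls_{g_l}^2\le Cn\sigma^2$. By Cauchy–Schwarz,

$$
|\Sigma'(h)|\le Z\sum_l(s_{g_l}+aq)\le Z\bigl(C\sigma\sqrt{nM}+aqM\bigr).
$$

The right side does not depend on $h$. Take expectations, add (A.1), and divide by $\sqrt n$. ∎

**Proof of Lemma 3.1(ii).** Divide $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Treat the odd and even blocks separately. Let $V_t(h)$ be the centred sums over the blocks of one parity, of which there are at most $2n/q$. Let $\mathbb E_t$ denote conditional expectation given the earlier blocks of that parity. Put

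$$
R=\sum_t\sum_{g\in\mathcal G}|\mathbb E_tV_t(g)|,\qquad R'=\sum_t\sum_{g,g'\in\mathcal G}\bigl|(\mathbb E_t-\mathbb E)\bigl[V_t(g)V_t(g')\bigr]\bigr| .
$$

A bounded function $X$ of the $t$th block satisfies $\mathbb E|\mathbb E_tX-\mathbb EX|\le4\alpha(q)\|X\|_\infty$. Consequently

$$
\mathbb ER\le CNan\,\alpha(q),\qquad\mathbb ER'\le CN^2a^2qn\,\alpha(q).
$$

For $h\in\mathcal H$, the martingale differences $D_t(h)=V_t(h)-\mathbb E_tV_t(h)$ are bounded by $4aq$. Using (3.1), we have

$$
\Bigl|\sum_tV_t(h)-\sum_tD_t(h)\Bigr|\le R,\qquad\sum_t\mathbb E_tD_t(h)^2\le Cn\sigma^2+R' .
$$

Let $0<z\le1/(4aq)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each of the variables

$$
\exp\Bigl(\pm z\sum_tD_t(h)-z^2\sum_t\mathbb E_tD_t(h)^2\Bigr)
$$

has expectation at most one. Sum over $h$ and both signs, and apply Jensen's inequality, to obtain

$$
\mathbb E\max_{\mathcal H}\Bigl|\sum_tD_t(h)\Bigr|\le z^{-1}\log(2|\mathcal H|)+z\bigl(Cn\sigma^2+\mathbb ER'\bigr).
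$$

Take $z=\min\{1/(4aq),\ \sigma^{-1}\sqrt{M/n}\}$, add $\mathbb ER$, and divide by $\sqrt n$. ∎

## References

Andrews, D.W.K. (1991). An empirical process central limit theorem for dependent non-identically distributed random variables. *J. Multivariate Anal.* **38**, 187–203.

Andrews, D.W.K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* **62**, 43–72.

Andrews, D.W.K. & Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *Int. Statist. Rev.* **62**, 119–132.

Ben Hariz, S. (2005). Uniform CLT for empirical process. *Stochastic Process. Appl.* **115**, 339–358.

Berbee, H.C.P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Amsterdam: Mathematisch Centrum.

Birman, M.S. & Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sbornik* **2**, 295–317.

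Bolthausen, E. (1978). Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$. *Z. Wahrsch. verw. Gebiete* **43**, 173–181.

Bradley, R.C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Math. J.* **30**, 69–81.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* **2**, 107–144.

Bradley, R.C. & Bryc, W. (1985). Multilinear forms and measures of dependence between random variables. *J. Multivariate Anal.* **16**, 335–367.

Chen, X., Linton, O. & Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* **71**, 1591–1608.

Dedecker, J., Kroll, M., Merlevède, F. & Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Dehling, H. & Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10**, 689–701.

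Doukhan, P., Massart, P. & Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30**, 63–82.

Doukhan, P., Massart, P. & Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 393–427.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**, 227–236.

Dudley, R.M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6**, 899–929.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces.* Berlin: Springer.

Massart, P. (1987). Invariance principles for empirical processes: the weakly dependent case. In doctoral thesis, Université de Paris-Sud.

Merlevède, F., Peligrad, M. & Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, 273–292. Institute of Mathematical Statistics.

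Mohr, M. (2020). A weak convergence result for sequential empirical processes under weak dependence. *Stochastics* **92**, 140–164.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15**, 897–919.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49**, 237–323.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **29**, 587–597.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Berlin: Springer.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273–303.

Scholze, F.A. & Steland, A. (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

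Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. *Ann. Probab.* **23**, 948–965.

van der Vaart, A.W. & Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

Witsenhausen, H.S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28**, 100–113.
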